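# The Role of Width in Approximating the Euclidean Norm: Tight Lower Bounds for Embeddings into $\ell_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

A random matrix with $O(d/\epsilon^2)$ rows embeds $d$-dimensional Euclidean space into $\ell_1$ with distortion $1+\epsilon$. Classical lower bounds account for the factors $d$ and $\epsilon^{-2}$ separately, and leave open whether a carefully designed matrix can avoid their product. We prove that it cannot. For every $1\le p<2$ and every $\epsilon$ that is at least inverse polynomial in $d$, the optimal number of rows for an embedding into $\ell_p$ is $\Theta(d/\epsilon^2)$, with no logarithmic loss. In particular, a zonotope needs $\Theta(d/\epsilon^2)$ segments to approximate the ball. The proof treats the embedding as a two layer network and decomposes its response to a displaced random input across the hidden units. For $p>2$ not an even integer, we also show that some $d$-dimensional subspace of $L_p$ needs $\tilde\Omega(d^{p/2}/\epsilon^2)$ rows, which matches the known upper bound up to logarithms.

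## 1 Introduction

Almost isometric embeddings into $\ell_p^h$ are a basic tool in convex geometry and in sketching. Let $h_p(d,\epsilon)$ be the least $h$ for which some $U\in\mathbb R^{h\times d}$ satisfies
$$\|x\|_2\le\|Ux\|_p\le(1+\epsilon)\|x\|_2\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$
Let $N_p(d,\epsilon)\ge h_p(d,\epsilon)$ be the least $h$ such that every subspace of $L_p$ of dimension at most $d$ embeds linearly into $\ell_p^h$ with distortion $1+\epsilon$. For $1\le p<2$, Figiel, Lindenstrauss and Milman [6] showed that $h_p$ is linear in $d$. Gordon [7] proved $h_p(d,\epsilon)\le Cd/\epsilon^2$ using a Gaussian matrix.

Random constructions are not always optimal here. For even integers $p$ there are exact isometries. For $p=1$ and fixed $d$, discrepancy methods beat the exponent $2$ of $1/\epsilon$ [13]. Can a similar saving be made in high dimension, or is Gordon's bound optimal among all matrices?

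The classical lower bounds do not decide this. Bourgain, Lindenstrauss and Milman [3] used spherical harmonics to prove $h_1(d,\epsilon)\ge c(d)\epsilon^{-2(d-1)/(d+2)}$. Their argument measures the error in mean square, and in that norm $O(\epsilon^{-2})$ random rows suffice in every dimension. Li, Wang and Woodruff [12] proved $N_p(d,\epsilon)=\tilde\Omega(\epsilon^{-2})$ for $p$ not an even integer, which also lacks the factor $d$. A bound of order $d/\epsilon^2$ holds for cut sparsifiers [1], where the rows are required to be edges of a graph.

Our approach comes from the study of neural networks. The function $\|Ux\|_p^p$ is a two layer network with $h$ hidden units and activation $|t|^p$. Neyshabur, Li, Bhojanapalli, LeCun and Srebro [14] analyze two layer networks one unit at a time. They give each unit an *impact* $\alpha_j$, its outgoing weight, and a *capacity* $\beta_j$, its displacement from a random reference. Their lower bound chooses displacements that are jointly small in spectral norm but whose effects have the same sign after the nonlinearity. The effects then add up to $\sum_j\alpha_j\beta_j$, a square root factor more than the layer norms suggest.

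We use this principle with the roles of weights and input exchanged. We displace a random input so that the units respond in the same direction, and this recovers the missing factor. No theorem of [14] is needed in the proofs.

**Contributions.** Throughout, $p$ is not an even integer and $\epsilon\ge d^{-A}$ for an arbitrary constant $A$.

- We prove $h_p(d,\epsilon)\ge cd/\epsilon^2$ (Theorem 1). This determines $h_p$ up to a constant factor for $1\le p<2$.
- For $p>2$ we prove $N_p(d,\epsilon)=\tilde\Omega(d^{p/2}/\epsilon^2)$ (Theorem 3). This determines $N_p$ up to logarithmic factors.
- For $p>2$ we determine $h_p$ up to a factor $\epsilon^{-\delta}$, for any fixed $\delta>0$ (Theorem 4).

### 1.1 Preliminaries

Fix $A\ge1$ and $p\ge1$, with $p$ not an even integer. Positive constants $c,C$ depend only on $p$ and $A$ unless we say otherwise. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms. For a symmetric tensor $B$, we write $B[u^{\otimes m}]$ for its contraction with $m$ copies of $u$.

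For a probability measure $\mu$ on the unit sphere of $\mathbb R^d$, let
$$f_\mu(x)=\int|\langle u,x\rangle|^p\,d\mu(u).$$
A network with $h$ units corresponds to $\mu=\sum_{j=1}^h\alpha_j\delta_{u_j}$, and $\alpha_j$ is the impact of unit $j$. Let $\nu$ be the uniform measure, so that $f_\nu$ is a multiple of $\|x\|_2^p$. We call $\mu$ **$\xi$-round** if $|f_\mu-f_\nu|\le\xi f_\nu$ everywhere.

Suppose $U$ satisfies (1) with $\epsilon\le1/2$. Let the $u_j$ be its normalized nonzero rows, with $\alpha_j$ proportional to the $p$-th powers of their lengths. The ratio $f_\mu/f_\nu$ varies by a factor of at most $(1+\epsilon)^p$, and its average over the sphere is $1$. Hence $\mu$ is $C_p\epsilon$-round for some $C_p\ge1$.

## 2 Width of Networks Approximating the Euclidean Norm

### 2.1 A Unit-wise Investigation

This subsection is motivation only. Suppose that $\alpha_j=1/h$ and that the units are well spread. At a standard Gaussian input $w$, their fluctuations add in squares, and the error of the network is of order $h^{-1/2}$. Now displace $w$ by a small multiple of
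$$v(w)=\sqrt{d/h}\,\sum_j H_n(\langle u_j,w\rangle)\,u_j,$$
where $H_n$ is a Hermite polynomial of large odd degree. The vector $v(w)$ has length of order $\sqrt d$, as $w$ does, and it moves each pre-activation by $O(1)$.

**Unit capacity.** Most of the movement of unit $j$ comes from other units. A part of size $\beta_j\approx\sqrt{d/h}$ is a function of its own pre-activation, and we call this its capacity. This part shifts the expected output of every unit in the same direction. We therefore expect an error of $\sum_j\alpha_j\beta_j\approx\sqrt{d/h}$.

There are two obstacles to a proof. The units of an arbitrary embedding can have unequal impacts and can cluster at many scales. Also, the movement caused by other units is much larger than $\beta_j$, so a first order expansion is not enough.

### 2.2 Width Bound

**Theorem 1.** *For all $d\ge2$ and $d^{-A}\le\epsilon\le1/2$,*
$$h_p(d,\epsilon)\ge c\,\frac{d}{\epsilon^2}.$$

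The proof is in Appendix A.1. We first show that roundness controls the moment tensors of $\mu$ in nuclear norm. This limits clustering and lets us define nonnegative unit capacities for an arbitrary round network. We then evaluate the network at $z+\eta v(w)$, where $z$ and $w$ are Gaussians with correlation $\rho$. A high derivative in $\rho$ suppresses the interaction between units and leaves $\sum_j\alpha_j\beta_j$ as the leading term.

Combining Theorem 1 with Gordon's upper bound gives the following.

**Corollary 2.** *Let $d^{-A}\le\epsilon\le1/2$. Each of the following is $\Theta(d/\epsilon^2)$:*

1. *$h_p(d,\epsilon)$, for every $1\le p<2$;*
2. *the least number of centered segments whose Minkowski sum $Z$ satisfies $B_2^d\subseteq Z\subseteq(1+\epsilon)B_2^d$;*
3. *the least width of a network $f(x)=\sum_j[\langle w_j,x\rangle]_+$ with $\|x\|_2\le f(x)\le(1+\epsilon)\|x\|_2$ for all $x$.*

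Item 2 is the case $p=1$, because the support function of $Z$ has the form $\|Ux\|_1$. Item 3 follows from the identity $|t|=[t]_++[-t]_+$, applied to $f(x)+f(-x)$ for the lower bound.

### 2.3 Comparison with Existing Results

| # | Reference | Setting | Bound |
|---|---|---|---|
| (1) | Gordon [7] | $1\le p<2$ | $h_p=O(d/\epsilon^2)$ |
| (2) | Bourgain et al. [3] | $p=1$ | $h_1\ge c(d)\epsilon^{-2(d-1)/(d+2)}$ |
| (3) | Bennett et al. [2] | $p>2$ | $h_p=\Omega(d^{p/2})$ |
| (4) | Li, Wang, Woodruff [12] | $d\gtrsim\log(1/\epsilon)$ | $N_p=\tilde\Omega(1/\epsilon^2)$ |
| (5) | Li [10] | $d\gtrsim\log(1/\epsilon)$ | $N_p=\tilde\Omega(d/\epsilon^2)$ |
| (6) | Theorem 1 | $\epsilon\ge d^{-A}$ | $N_p\ge h_p=\Omega(d/\epsilon^2)$ |
| (7) | Theorem 3 | $p>2$, $\epsilon\ge d^{-A}$ | $N_p=\tilde\Omega(d^{p/2}/\epsilon^2)$ |

Row (5) is a recent preprint, which we quote from memory and do not use. It is the strongest earlier bound we know of in the joint dependence on $d$ and $\epsilon$. It concerns the worst subspace and loses a power of $\log(d/\epsilon)$. In our range of $\epsilon$, Theorem 1 removes that loss and applies to Euclidean space itself. Theorem 3 gains a further factor $d^{p/2-1}$, up to logarithms. The complementary regime of constant $d$ is treated in [3, 11, 13].

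The closest earlier technique is the harmonic neuron of Bubeck, Eldan, Lee and Mikulincer [4]; see also Daniely [5]. To memorize labels, [4] perturbs a Gaussian weight vector by a Hermite-weighted sum of data points, and the displacement in Section 2.1 has that form. Their analysis assumes nearly orthogonal points and loses logarithmic factors. Here the points are chosen by an adversary, and only constant factors may be lost.

## 3 Lower Bound for Arbitrary Subspaces

For $p>2$, sampling gives $N_p(d,\epsilon)\le Cd^{p/2}\epsilon^{-2}\log^3(d/\epsilon)$ [9, Section 15.5]. We show that the product of $d^{p/2}$ and $\epsilon^{-2}$ is necessary.

**Theorem 3.** *Let $p>2$. There is $\epsilon_0=\epsilon_0(p,A)>0$ such that, for $d^{-A}\le\epsilon\le\epsilon_0$,*
$$N_p(d,\epsilon)\ge \frac{c\,d^{p/2}}{\epsilon^2(\log d)^{3p+4}}.$$
*Moreover, consider any encoding of matrices $B$ with $d$ columns that determines $\|Bx\|_p$ within a factor $1\pm\epsilon$ for all $x$ simultaneously. In the worst case it uses at least $c\,d^{1+p/2}\epsilon^{-2}(\log d)^{-3p-3}$ bits.*

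The proof is in Appendix A.2. In this construction the hidden units themselves move away from a fixed reference, as in [14]. The construction of [12] stores information in the impacts, which gives one scalar per unit. We store it in the displacements, which gives a vector of dimension about $d$ per unit. To recover the displacements we use an odd version of the Hadamard diagonalization in [12].

## 4 Euclidean Embeddings for Large Values of $p$

For $p>2$, Paouris, Valettas and Zinn [15] showed that random embeddings give
$$h_p(d,\epsilon)\le C\left(\frac d{\epsilon^2}+\frac{d^{p/2}}{\epsilon}\right).$$
Theorem 1 matches this when $\epsilon\le d^{1-p/2}$. For larger $\epsilon$ we use a bound on the impact of a single unit.

**Theorem 4.** *Let $p>2$, $\delta\in(0,1)$ and $d^{-A}\le\epsilon\le1/2$. If $U$ satisfies (1), then every unit has impact $\alpha_j\le C\epsilon^{1-\delta}d^{-p/2}$. Consequently*
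$$h_p(d,\epsilon)\ge c\left(\frac d{\epsilon^2}+\frac{d^{p/2}}{\epsilon^{1-\delta}}\right).$$
*Here $c$ and $C$ may also depend on $\delta$.*

The proof is in Appendix A.3.

## 5 Discussion

For $1\le p<2$ and inverse polynomial accuracy, no embedding of Euclidean space into $\ell_p$ improves on a Gaussian matrix by more than a constant factor in the number of rows. Some restriction on $\epsilon$ is necessary, because $h_1(d,\epsilon)=o(\epsilon^{-2})$ for fixed $d$ [13]. We do not describe the transition between these two regimes.

For $p>2$, two smaller gaps remain: the logarithms in Theorem 3 and the factor $\epsilon^\delta$ in Theorem 4. Our proofs also use that the impacts are nonnegative, so Corollary 2 makes no claim about networks with signed output weights.

## A Proofs

### A.1 Proof of Theorem 1

We begin with standard Gaussian facts [8, 16]. Let $w,w'$ be independent standard Gaussian vectors in $\mathbb R^d$. Let
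$$H_n(w)=(-1)^ne^{\|w\|_2^2/2}\,\nabla^ne^{-\|w\|_2^2/2}$$
be the Hermite tensor of order $n$. Below, $F$ is smooth, and $F$ and all its derivatives grow at most polynomially.

- **(G1)** $\mathbb E[F(w)H_n(w)]=\mathbb E\,\nabla^nF(w)$.
- **(G2)** For every tensor $B$ of order $n$ and every $r\ge1$, $\|\langle B,H_n(w)\rangle\|_{L_r}\le C_{n,r}\|B\|_F$. This is hypercontractivity, and the constant does not depend on $d$.
- **(G3)** For symmetric $B$, the derivative in direction $u$ is $\partial_u\langle B,H_n(w)\rangle=n\langle B[u],H_{n-1}(w)\rangle$.
- **(G4)** If $z=\rho w+\sqrt{1-\rho^2}\,w'$ with $|\rho|<1$, then $\frac{d}{d\rho}\mathbb EF(z,w)=\mathbb E\sum_{a=1}^d\partial_{z_a}\partial_{w_a}F(z,w)$.

We also use $\int|\langle u,e\rangle|^r\,d\nu(u)\le C_rd^{-r/2}$ for $\|e\|_2\le1$.

Next, suppose that $\varphi$ is smooth and $|\varphi|\le\xi$ on $[0,\tau]$. Then:

- **(C1)** Some $t\in[0,\tau]$ has $|\varphi^{(n)}(t)|\le(2n/\tau)^n\xi$.
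- **(C2)** For $k\ge2$, $|\varphi'(0)|\le C_k\big(\xi/\tau+\tau^{k-1}\sup_{[0,\tau]}|\varphi^{(k)}|\big)$.

The first is the mean value theorem for the $n$-th finite difference with step $\tau/n$. The second is a Landau–Kolmogorov inequality. To see it, note that the Taylor polynomial of degree $k-1$ is bounded by $\xi+\tau^k\sup|\varphi^{(k)}|$ on $[0,\tau]$, and apply Markov's inequality for polynomials.

Let $g$ be a standard Gaussian scalar, and define the smoothed activation $\phi(t)=\mathbb E|t+g|^p$. It is smooth, with $|\phi^{(k)}(t)|\le C_k(1+|t|)^p$. This justifies every differentiation under an expectation below.

For even $q\ge2$ put $b_q=\mathbb E\phi^{(q)}(g)$. This equals $\partial_t^q\,\mathbb E|t+\sqrt s\,g|^p$ at $(t,s)=(0,2)$. The heat equation $\partial_t^2=2\partial_s$ gives
$$b_q=2^{(p-q)/2}\,p(p-2)\cdots(p-q+2)\,\mathbb E|g|^p\ne0. \tag{2}$$
This is where we use that $p$ is not an even integer.

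Finally, let $\mu$ be $\xi$-round and let $X$ be a random vector with finite $p$-th moment. Apply roundness at $X$ plus an independent standard Gaussian vector, and take expectations. This gives
$$\left|\int\mathbb E\,\phi(\langle u,X\rangle)\,d(\mu-\nu)(u)\right|\le\xi\int\mathbb E\,\phi(\langle u,X\rangle)\,d\nu(u). \tag{3}$$

The first lemma turns roundness into a bound on moments. View $\Delta_q=\int u^{\otimes q}\,d(\mu-\nu)$ as a $d\times d^{q-1}$ matrix.

**Lemma 5 (Moment bound).** *Let $\mu$ be $\xi$-round with $0<\xi\le1$. For every even $q\ge2$ and every integer $k\ge2$,*
$$\|\Delta_q\|_*\le C_{p,q,k}\,\xi^{1-1/k}.$$

*Proof.* Let $Q\in\mathbb R^{d\times d^{q-1}}$ have $\|Q\|_2\le1$, and put $v=QH_{q-1}(w)$. For every unit vector $u$, (G2) bounds each moment of $\langle u,v\rangle=\langle Q^\top u,H_{q-1}(w)\rangle$ by a constant. Define
$$\varphi(t)=\int\mathbb E\,\phi(\langle u,w+tv\rangle)\,d(\mu-\nu)(u).$$
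On $[0,1]$ we have $|\varphi|\le C\xi$ by (3), and $|\varphi^{(k)}|\le C$ by Hölder's inequality. By (G1),
$$\varphi'(0)=\int\big\langle Q^\top u,\ \mathbb E[\phi'(\langle u,w\rangle)H_{q-1}(w)]\big\rangle\,d(\mu-\nu)=b_q\langle Q,\Delta_q\rangle.$$
Apply (C2) with $\tau=\xi^{1/k}$, divide by $|b_q|$, and take the supremum over $Q$. ∎

From now on, $q$ is the least even integer with $q\ge4A+2$, and
$$n=2q-1,\qquad k=4q^2.$$
The parameter $\sigma$ below plays the role of $\sqrt{h/d}$. We assume $\sigma\ge\sigma_0$, where $\sigma_0=\sigma_0(p,A)$ is sufficiently large. The other constants in Lemmas 6 and 7 do not depend on $\sigma_0$.

The next lemma builds the tensor that defines the displacement and the unit capacities.

**Lemma 6 (Unit capacities).** *Let $\sigma_0\le\sigma\le d^A$ and $L=\sigma^{2/k}$. Suppose that $\mu=\sum_j\alpha_j\delta_{u_j}$ has at most $\sigma^2d$ atoms and is $\sigma^{-1}$-round. Then there is a symmetric tensor $R$ of order $2q$ with the following properties, where $u$ ranges over all unit vectors.*

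1. *$\|R[u]\|_F\le C$.*
2. *$\|R[u^{\otimes(m+1)}]\|_F\le CL\,\sigma^{-\min\{1,\,m/(q-1)\}}$ for $1\le m\le n$.*
3. *The capacity $\beta(u)=\langle R,u^{\otimes2q}\rangle$ is nonnegative, and*
$$\sum_j\alpha_j\beta(u_j)\ge\frac1\sigma,\qquad\int\beta\,d\nu\le\frac C{\sigma^3}.$$

*Proof.* By Lemma 5, both $\|\Delta_2\|_*$ and $\|\Delta_q\|_*$ are at most $\zeta=C\sigma^{-1+1/k}$. Taking $\sigma_0$ large ensures $\zeta\le1/32$ and $d\ge16$.

*Removing clusters.* Each of $\Delta_2$ and $\Delta_q$ has at most $d/32$ singular values above $32\zeta/d$. Let $P_0$ project onto the orthogonal complement of the corresponding left singular vectors. Then $P_0$ has corank at most $d/16$, and
$$\|P_0\Delta_2\|_2,\ \|P_0\Delta_q\|_2\le32\zeta/d.$$
Write $\bar u_j=P_0u_j$. We have
$$\sum_j\alpha_j\bar u_j\bar u_j^\top=P_0(I/d+\Delta_2)P_0\preceq(2/d)I.$$
Projections do not increase the Frobenius norm, and $d^{-q/2}\le1/(\sigma^2d)$. Therefore
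$$\sum_{j,l}\alpha_j\alpha_l\langle\bar u_j,\bar u_l\rangle^q=\Big\|\sum_j\alpha_j\bar u_j^{\otimes q}\Big\|_F^2\le2\|P_0\Delta_q\|_F^2+2\iint\langle u,u'\rangle^q\,d\nu\,d\nu\le\frac{C_1L}{\sigma^2d}.$$
Let $S$ be the set of $j$ with $\sum_l\alpha_l\langle\bar u_j,\bar u_l\rangle^q\le8C_1L/(\sigma^2d)$. Since $q$ is even, Markov's inequality gives $\sum_{j\in S}\alpha_j\ge7/8$.

For an orthogonal projection $P\preceq P_0$, define the $d^r\times d^r$ matrices
$$M_r(P)=\sum_{j\in S}\alpha_j(Pu_j)^{\otimes r}\big((Pu_j)^{\otimes r}\big)^\top=P^{\otimes r}M_r(P_0)P^{\otimes r}.$$
The nonzero eigenvalues of $M_r(P_0)$ are those of $(\alpha_l\langle\bar u_j,\bar u_l\rangle^r)_{j,l\in S}$. For $r\ge q$, the definition of $S$ bounds the absolute row sums of the latter matrix. Hence
$$\|M_1(P)\|_2\le\frac2d,\qquad\|M_r(P)\|_2\le\frac{CL}{\sigma^2d}\quad(r\ge q). \tag{4}$$

*Removing dominant directions.* Put
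$$T_P=\sum_{j\in S}\alpha_j(Pu_j)^{\otimes2q},\qquad\mathcal E(P)=\|T_P\|_F^2=\sum_{j,l\in S}\alpha_j\alpha_l\langle Pu_j,Pu_l\rangle^{2q}.$$
If $P$ has corank at most $d/8$, then
$$\sum_j\alpha_j(1-\|Pu_j\|_2^2)=\operatorname{tr}\big((I-P)(I/d+\Delta_2)\big)\le\tfrac18+\zeta\le\tfrac14.$$
So the units in $S$ with $\|Pu_j\|_2^2\ge1/2$ have total impact at least $3/8$. As in Welch's bound [17], we separate the diagonal of $\mathcal E(P)$. All terms are nonnegative, so keeping the diagonal terms of these units and using Cauchy–Schwarz gives
$$\mathcal E(P)\ge\frac{c_1}{\sigma^2d},\qquad c_1=2^{-2q}(3/8)^2. \tag{5}$$

Let $K=32/c_1$ and start from $P=P_0$. Suppose that some unit vector $e$ satisfies
$$\|T_P[e]\|_F^2>K\sigma^2\mathcal E(P)^2.$$
Since $T_P[e]=T_P[Pe]$, we may take $e$ in the range of $P$. Replace $P$ by $P'=P-ee^\top$, and repeat while such a vector exists.

Projecting $e$ out of the first slot of $T_P$ reduces its squared norm by $\|T_P[e]\|_F^2$. Projecting the other slots cannot increase the norm. Thus
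$$\frac1{\mathcal E(P')}-\frac1{\mathcal E(P)}\ge\frac{\|T_P[e]\|_F^2}{\mathcal E(P)^2}>K\sigma^2.$$
After $\lfloor d/16\rfloor\ge d/32$ steps, the corank would still be at most $d/8$, while $1/\mathcal E$ would exceed $\sigma^2d/c_1$. This contradicts (5), so the process stops earlier. With the final $P$, define
$$R=\frac{T_P}{\sigma\,\mathcal E(P)}.$$
The stopping rule gives property 1 with constant $\sqrt K$. By (5), the scalar factor satisfies $1/(\sigma\mathcal E(P))\le\sigma d/c_1$.

*Property 2.* Let $1\le m\le q-1$, $t=m/(q-1)$ and $r=2q-1-m\ge q$. Put $\lambda_j=\langle Pu_j,u\rangle^{m+1}$. Since $2m+2=2(1-t)+2qt$, Hölder's inequality and (4) give
$$\sum_{j\in S}\alpha_j\lambda_j^2\le\|M_1(P)\|_2^{1-t}\,\|M_q(P)\|_2^{t}\le\frac{CL\sigma^{-2t}}d.$$
It follows that
$$\|R[u^{\otimes(m+1)}]\|_F^2\le C\sigma^2d^2\Big\|\sum_{j\in S}\alpha_j\lambda_j(Pu_j)^{\otimes r}\Big\|_F^2\le C\sigma^2d^2\,\|M_r(P)\|_2\sum_{j\in S}\alpha_j\lambda_j^2\le CL^2\sigma^{-2t}.$$
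Further contractions with $u$ do not increase the norm, which covers $m>q-1$.

*Property 3.* We have
$$\beta(u)=\frac1{\sigma\mathcal E(P)}\sum_{l\in S}\alpha_l\langle Pu_l,u\rangle^{2q}\ge0.$$
In particular $\sum_{j\in S}\alpha_j\beta(u_j)=1/\sigma$. Finally, $\int\beta\,d\nu\le C\sigma d\cdot d^{-q}\le C\sigma^{-3}$, because $d^{q-1}\ge\sigma^4$. ∎

Define the displacement $v(w)$ by $\langle u,v(w)\rangle=\langle R[u],H_n(w)\rangle$. We now show that the response of each unit is proportional to its capacity, up to an error much smaller than $1/\sigma$.

**Lemma 7 (Unit-wise decomposition).** *There is a constant $\eta\in(0,1]$ with the following property. Let $R$ be as in Lemma 6, let $z=\rho w+\sqrt{1-\rho^2}\,w'$, and put*
$$G_u(\rho)=\mathbb E\,\phi(\langle u,z+\eta v(w)\rangle).$$
*For every unit vector $u$ and every $\rho\in[0,1/2]$, there is $\omega_u(\rho)\in[1/2,3/2]$ such that*
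$$\left|G_u^{(n)}(\rho)-\eta\,n!\,b_{2q}\,\omega_u(\rho)\,\beta(u)\right|\le C\sigma^{-1-1/q^2}.$$

*Proof.* Write $s=\langle u,z\rangle$ and $Y(w)=\langle u,v(w)\rangle$. The integrand depends on $z$ only through $s$. Applying (G4) $n$ times therefore gives
$$G_u^{(n)}(\rho)=\mathbb E\,\partial_u^n\big[\phi^{(n)}(s+\eta Y(w))\big],$$
where $\partial_u$ differentiates in $w$ with $s$ held fixed. By Faà di Bruno's formula,
$$G_u^{(n)}(\rho)=\sum_\pi\eta^{|\pi|}\,\mathbb E\Big[\phi^{(n+|\pi|)}(s+\eta Y)\prod_{B\in\pi}\partial_u^{|B|}Y\Big], \tag{6}$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$. By (G3),
$$\partial_u^mY=\frac{n!}{(n-m)!}\big\langle R[u^{\otimes(m+1)}],H_{n-m}(w)\big\rangle.$$

First consider the partition with one block. Here $\partial_u^nY=n!\,\beta(u)$ is deterministic, so the term equals
$$\eta\,n!\,\beta(u)\,\mathbb E\phi^{(2q)}(s+\eta Y).$$
The variable $s$ is standard Gaussian. Each moment of $Y$ is bounded by a constant, by property 1 and (G2). Hence
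$$|\mathbb E\phi^{(2q)}(s+\eta Y)-b_{2q}|\le C\eta.$$
By (2), we can fix $\eta$ so that this is at most $|b_{2q}|/2$. This gives the main term.

Now let $\pi$ have at least two blocks. By Hölder's inequality, (G2) and property 2, its term in (6) has absolute value at most $CL^n\sigma^{-e(\pi)}$, where
$$e(\pi)=\sum_{B\in\pi}\min\Big\{1,\frac{|B|}{q-1}\Big\}.$$
If some block has at least $q-1$ elements, that block and any other one give $e(\pi)\ge1+1/(q-1)$. Otherwise $e(\pi)=n/(q-1)>2$, and the same bound holds. Finally, $L^n\le\sigma^{1/q}$ and $\frac1{q-1}-\frac1q\ge\frac1{q^2}$. The number of partitions is a constant. ∎

*Proof of Theorem 1.* Let $\sigma_0\le\sigma\le d^A$, and let $\mu$ be $\xi$-round with at most $\sigma^2d$ atoms. We claim that
$$\xi\ge c_2/\sigma \tag{7}$$
for a constant $c_2\in(0,1]$. We may assume $\xi\le1/\sigma$, so that Lemmas 6 and 7 apply.

Put $\varphi(\rho)=\int G_u(\rho)\,d(\mu-\nu)(u)$. By (3), property 1 and (G2), we have $|\varphi|\le C\xi$ on $[0,1/2]$. On the other hand, Lemma 7 and property 3 show that, throughout this interval,
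$$|\varphi^{(n)}(\rho)|\ge\eta\,n!\,|b_{2q}|\left(\frac12\sum_j\alpha_j\beta(u_j)-\frac32\int\beta\,d\nu\right)-C\sigma^{-1-1/q^2}\ge\frac c\sigma,$$
provided $\sigma_0$ is large enough. Now (C1) gives (7).

Let $U$ satisfy (1), so that its measure is $C_p\epsilon$-round. Take $\sigma=c_2/(2C_p\epsilon)$, which is at most $d^A$. If $\sigma\ge\sigma_0$, then (7) forces $h>\sigma^2d$. If $\sigma<\sigma_0$, injectivity of $U$ gives $h\ge d\ge\sigma^2d/\sigma_0^2$. In both cases $h\ge cd/\epsilon^2$. ∎

### A.2 Proof of Theorem 3

In this subsection $p>2$, and the letters $r,m,n,K$ are assigned new meanings. Let $\psi(t)=\operatorname{sign}(t)|t|^{p-1}$. We begin with a spectral estimate, whose proof adapts the computation for $|t|^p$ in [12].

**Lemma 8.** *Let $r\equiv1\pmod4$, $r\ge2p$ and $m=2^r$. The matrix $\Psi=(\psi(\langle b,b'\rangle))_{b,b'\in\{\pm1\}^r}$ has at least $cm/\sqrt r$ eigenvalues of modulus at least $c\sqrt{m/r}$.*

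*Proof.* Let $\mathcal T$ be the sum of the terms of degree less than $p-1$ in the Taylor series of $\sin$. The integral $\int_0^\infty(\sin\theta-\mathcal T(\theta))\theta^{-p}\,d\theta$ converges, because $p-1$ is not an odd integer. It is nonzero, because the Taylor remainder has constant sign for $\theta>0$. By scaling,
$$\psi(t)=\kappa\int_0^\infty\big(\sin t\theta-\mathcal T(t\theta)\big)\theta^{-p}\,d\theta$$
for some $\kappa=\kappa(p)\ne0$.

The characters $\chi_I(b)=\prod_{l\in I}b_l$ are eigenvectors of $\Psi$, with eigenvalues $m\,\mathbb E_b[\psi(\sum_lb_l)\chi_I(b)]$. Take $|I|=(r+1)/2$, which is odd. There are at least $cm/\sqrt r$ such sets. The character $\chi_I$ is orthogonal to the polynomial $\mathcal T(\theta\sum_lb_l)$, and
$$\mathbb E_b\big[e^{i\theta\sum_lb_l}\chi_I(b)\big]=(i\sin\theta)^{|I|}(\cos\theta)^{r-|I|}.$$
So the eigenvalue is $\pm\kappa m\int_0^\infty J(\theta)\theta^{-p}\,d\theta$, where $J(\theta)=\sin\theta\,(\tfrac12\sin2\theta)^{(r-1)/2}$.

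We have $J\ge0$ on $[0,\pi]$ and $J(\theta+\pi)=-J(\theta)$. Therefore
$$\int_0^\infty J(\theta)\theta^{-p}\,d\theta=\int_0^\pi J(\theta)\sum_{l\ge0}\frac{(-1)^l}{(\theta+l\pi)^p}\,d\theta\ge c\int_0^\pi J\ge\frac{c\,2^{-r/2}}{\sqrt r}.$$
The first inequality keeps two terms of the alternating series. The second restricts to an interval of length $r^{-1/2}$ around $\pi/4$. ∎

*Proof of Theorem 3.* Let $r$ be the largest integer with $r\equiv1\pmod 4$ and $2^rr^{2p+2}\le\epsilon^{-2}$. Put $m=2^r$ and $\Gamma=\sqrt m\,r^{-p-1}$. Then
$$r\le C\log d,\qquad m\ge c\,\epsilon^{-2}r^{-2p-2},\qquad\epsilon m\le\Gamma.$$
By taking $\epsilon_0$ small, we may assume that $r$, $\Gamma$ and $d$ exceed any given constant.

*The reference units.* Let $d_1=\lfloor d/(2r)\rfloor$ and $d_2=d-rd_1\ge d/2$. Let $\gamma=C_0(\log d)/\sqrt d$ and $K=\lfloor\gamma^{-p}\rfloor$. Two independent uniform unit vectors in $\mathbb R^{d_1}$ have inner product of modulus above $\gamma$ with probability at most $2e^{-d_1\gamma^2/2}$. For a large constant $C_0$, a union bound gives unit vectors $z_1,\dots,z_K\in\mathbb R^{d_1}$ with $|\langle z_s,z_{s'}\rangle|\le\gamma$ for $s\ne s'$.

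Let $a_1,\dots,a_n$, with $n=Km$, be the unit vectors $z_s\otimes b/\sqrt r$ for $s\le K$ and $b\in\{\pm1\}^r$. For each $i$, at most $m$ indices $j$ have $|\langle a_i,a_j\rangle|>\gamma$. Also $n\gamma^p\le m$ and $n\le d^C$.

Since $\psi$ is multiplicative, the matrix $M=(\psi(\langle a_i,a_j\rangle))_{i,j}$ factors as
$$M=r^{1-p}\,Z\otimes\Psi,\qquad Z=(\psi(\langle z_s,z_{s'}\rangle))_{s,s'}.$$
We have $\|Z-I\|_F^2\le K^2\gamma^{2p-2}\le K\gamma^{p-2}\le K/8$. Thus at least half of the eigenvalues of $Z$ are at least $1/2$. By Lemma 8, $M$ has $n'\ge cn/\sqrt r$ eigenvalues of modulus at least
$$\lambda=c\sqrt m\,r^{1/2-p}.$$
Let $\Pi$ project onto the span of the corresponding eigenvectors.

*The displaced units.* Let $W\in\mathbb R^{n\times d_2}$ have independent $N(0,1/d_2)$ entries and rows $w_j$. On $\mathbb R^{rd_1}\times\mathbb R^{d_2}=\mathbb R^d$, define
$$F_W(x,y)=\sum_{j=1}^n|\langle a_j,x\rangle+\langle w_j,y\rangle|^p.$$
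Fix a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^{d_2}$ with $|\mathcal N|\le5^d$. Call $W$ *good* if $\|W\|_F^2\le4n$ and, for all $i$ and all $y\in\mathcal N$,
$$F_W(a_i,\pm y)\le Cm,\qquad\left|\frac{F_W(a_i,y)-F_W(a_i,-y)}2-p\langle(MW)_i,y\rangle\right|\le\Gamma. \tag{8}$$

We show that $W$ is good with probability at least $1/2$. Fix $i$ and $y$, and put $s_j=\langle a_j,a_i\rangle$ and $t_j=\langle w_j,y\rangle$. The $t_j$ are independent $N(0,1/d_2)$ variables, and
$$\mathbb E\exp\big(\tfrac{d_2}4t_j^2\mathbf 1_{|t_j|>\gamma}\big)\le1+3e^{-d_2\gamma^2/4}\le1+\tfrac1n.$$
Hence, except with probability $e^{1-3d}$,
$$\sum_{j:\,|t_j|>\gamma}t_j^2\le24. \tag{9}$$
On this event $\sum_j|t_j|^p\le n\gamma^p+C\le Cm$. Since also $\sum_j|s_j|^p\le2m$, the first part of (8) follows.

The expression inside the absolute value in (8) is $\sum_j\varrho(s_j,t_j)$, where
$$\varrho(s,t)=\tfrac12\big(|s+t|^p-|s-t|^p\big)-p\psi(s)t.$$
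This function is odd in $t$, and Taylor's theorem gives $|\varrho(s,t)|\le C(|s|+|t|)^{p-2}t^2$. Under (9), the indices with $|t_j|>\gamma$ contribute at most $C$ in total.

The variables $\varrho(s_j,t_j)\mathbf 1_{|t_j|\le\gamma}$ are independent and centered. They are bounded by $C\gamma^2$ for the at most $m$ indices with $|s_j|>\gamma$, and by $C\gamma^p$ for the others. By Hoeffding's inequality, except with probability $2e^{-3d}$, their sum has modulus at most
$$C\sqrt{d(m\gamma^4+n\gamma^{2p})}\le C\sqrt{md(\gamma^4+\gamma^p)}\le\sqrt m\,d^{-c}.$$
The last step uses $p>2$. For small $\epsilon_0$ we have $C+\sqrt m\,d^{-c}\le\Gamma$.

A union bound over the at most $n5^d$ pairs $(i,y)$ shows that (8) fails with probability at most $1/4$. By Markov's inequality, $\|W\|_F^2>4n$ also has probability at most $1/4$. So $W$ is good with probability at least $1/2$.

*Counting descriptions.* Suppose that each good $W$ receives one of $\mathcal L$ labels, and that the label determines $F_W$ within $C\epsilon F_W+1$ at all points $(a_i,\pm y)$ with $y\in\mathcal N$. Let $W$ and $W'$ be good matrices with the same label. Their functions differ at these points by at most $C\epsilon m+2\le C\Gamma$.

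By (8) and the net property, every row of $M(W-W')$ has norm at most $C\Gamma$. Hence, for large $r$,
$$\|\Pi(W-W')\|_F\le\frac{C\Gamma\sqrt n}{\lambda}\le C\sqrt n\,r^{-3/2}\le\frac{\sqrt{n'}}{10}.$$
Now $\sqrt{d_2}\,\Pi W$ is a standard Gaussian vector in dimension $D=n'd_2$. Bounding its density by $(2\pi)^{-D/2}$ shows that any ball of radius $\sqrt D/10$ has probability at most $(\sqrt e/10)^D\le e^{-D}$. Thus $\mathcal L e^{-D}\ge1/2$, and
$$\log\mathcal L\ge c\,n'd\ge c\,d^{1+p/2}\epsilon^{-2}(\log d)^{-3p-3}. \tag{10}$$
This proves the bound on encodings.

Finally, let $h=N_p(d,\epsilon)$. We may assume $h\le n$, since otherwise the claimed bound holds. For each good $W$ there is $U\in\mathbb R^{h\times d}$ with
$$F_W\le\|U(\cdot)\|_p^p\le(1+\epsilon)^pF_W.$$
Evaluating at coordinate vectors and using $\|W\|_F^2\le4n$ bounds the entries of $U$ by $2\sqrt{5n}$. Round them to multiples of $d^{-C}$, with $C$ large enough that $\|U(\cdot)\|_p^p$ changes by at most $1$ on the ball of radius $2$. The rounded matrix is a valid label, and $\log\mathcal L\le Chd\log d$. Comparing with (10) gives the bound on $h$. ∎

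### A.3 Proof of Theorem 4

*Proof.* Fix an integer $m\ge\max\{A,\,p/(2\delta)\}$, so that $m>p/2$. The classical formula for absolute moments of a Gaussian is $\phi(t)=\Phi(t^2)$, where
$$\Phi(s)=\mathbb E|g|^p\;{}_1F_1(-p/2;\,1/2;\,-s/2).$$
Differentiating $m$ times and using Euler's integral for ${}_1F_1(m-p/2;\,m+1/2;\,\cdot)$ gives
$$\Phi^{(m)}(s)=\kappa\int_0^1e^{-sr/2}\,r^{m-p/2-1}(1-r)^{(p-1)/2}\,dr.$$
The constant $\kappa$ is nonzero because $p$ is not an even integer. Restricting the integral to $r\le1/(2+2s)$ for the lower bound, we get
$$c(1+s)^{p/2-m}\le\Phi^{(m)}(s)/\kappa\le C\qquad(s\ge0). \tag{11}$$

Fix a unit $j$ and define
$$\varphi(t)=\int\Phi\big(td\langle u,u_j\rangle^2\big)\,d(\mu-\nu)(u).$$
Applying (3) to the deterministic vector $X=\sqrt{td}\,u_j$ gives $|\varphi|\le C\epsilon$ on $[0,1]$. Let $\tau=\epsilon^{1/m}$, so that $\tau d\ge1$. By (C1), some $t\in[0,\tau]$ has $|\varphi^{(m)}(t)|\le C$.

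By (11), every unit contributes a nonnegative amount to $\varphi^{(m)}(t)/\kappa$, and the integral against $\nu$ is at most $C$. Keeping only unit $j$ gives
$$\alpha_j\,d^m(2\tau d)^{p/2-m}\le C.$$
Therefore $\alpha_j\le Cd^{-p/2}\epsilon^{1-p/(2m)}\le Cd^{-p/2}\epsilon^{1-\delta}$. The impacts sum to $1$, so $h\ge c\,d^{p/2}\epsilon^{\delta-1}$. Combining this with Theorem 1 completes the proof. ∎
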